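# Maximum-Weight Matroid Bases in Sublinearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to maintain an exact maximum-weight base of an arbitrary matroid, with $K$ elements and rank $D$, while its weights change. Standard methods need about $D$ membership queries per change. We give a Monte Carlo algorithm that uses $O(D^{17/18}\,\mathrm{polylog}\,K)$ amortized queries for every matroid. Its small probability of error is necessary: every deterministic or Las Vegas algorithm needs $\Omega(D/\log D)$ queries. We also show that an algorithm that pays for editing its queries needs $\Omega(\sqrt{D/\log D})$ operations per change, even with bounded error and a rank oracle. Both lower bounds are unconditional, survive any polynomial preprocessing, and are tight up to logarithmic factors. The algorithm finds replacement elements statistically, by correlating each element with the change in nullity of random sets.

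## 1 Introduction

Many online algorithms need the maximum-weight base of a matroid whose weights change one at a time. A recent example is FasterCUCB (Tzeng, Ohsaka and Ariu, 2024), which reduces matroid semi-bandits to this task. Its running time is governed by the cost $\mathcal T_{\mathrm{update}}$ of one weight change, and its authors obtain sublinear bounds from data structures for particular classes of matroids. This raises the question of how small $\mathcal T_{\mathrm{update}}$ can be for a general matroid given by an oracle.

The difficult update is the removal of an element $a$ from the current base $B$. One must then find the heaviest $y$ for which $B-a+y$ is independent. Sparsification leaves $O(D)$ candidates, and each can be tested with one membership query. Testing several together appears useless, because adding two candidates to $B-a$ always gives a dependent set.

In this work, we show that the candidates can nevertheless be searched with polynomially fewer queries (Theorem 4.1). To our knowledge, this is the first exact algorithm for general matroids whose number of membership queries is sublinear in the rank. No algorithm that is always correct can achieve this (Theorem 5.1), so the problem separates Monte Carlo from Las Vegas algorithms by a polynomial factor. We also determine the complexity in the dynamic rank-oracle model of Blikstad et al. (2023), where the square-root bound turns out to be optimal up to logarithms (Theorem 5.2). In particular, no black-box algorithm has polylogarithmic update time on all matroids.

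| Oracle and guarantee | Earlier upper bound | Upper bound here | Lower bound here |
|---|---|---|---|
| Membership, bounded error | $O(D)$ | $\tilde O(D^{17/18})$ | open |
| Membership, zero error | $O(D)$ | $O(D)$ | $\Omega(D/\log D)$ |
| Dynamic rank, bounded error | $\tilde O(\sqrt D)$, deletions only | $O(\sqrt D)$ | $\Omega(\sqrt{D/\log D})$ |

*Table 1: Amortized cost of one update when $K=\Theta(D)$.*

The algorithm starts from the fact that a unique replacement lies in no circuit. It therefore suffices to know that most candidates still lie in circuits. We examine how the nullity of a random set grows with its sampling rate. If it grows slowly, the circuits are small, and we store them. If it grows quickly, many elements have a noticeable influence on the nullity. One batch of random sets then estimates the changes in all these influences at once, and an element that lies in no circuit has influence zero.

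Section 2 fixes the models and Section 3 reviews earlier work. Section 4 develops the algorithm, and Section 5 proves the lower bounds. Statements marked $(*)$ are proved in Appendix A.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$. The notation $\tilde O$ hides powers of $\log K$.

**Matroid.** Let $\mathcal M=([K],\mathcal I)$ have rank function $r$ and rank $D$; see Oxley (2011) for standard facts. The *nullity* of $X$ is $\nu(X)=|X|-r(X)$. Let $\mathrm{cyc}(X)$ be the union of the circuits contained in $X$. The remaining elements of $X$ are its *coloops*. Removing $y$ from $X$ lowers the nullity by one if $y\in\mathrm{cyc}(X)$, and leaves it unchanged otherwise. Both $\nu$ and $\mathrm{cyc}$ are monotone.

**Dynamic maintenance.** An update changes one weight. After each update, the algorithm must hold a maximum-weight base. Our algorithms break ties by index, so their base is unique. A *zero-error* algorithm may be randomized, but is correct with probability one on every input.

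**Oracles.** The *membership oracle* reports whether a given set is independent. In the *dynamic rank model*, the algorithm initially holds the empty set. One operation takes any previously created set, adds or removes one element, stores the result as a new set, and returns its rank. This model also simulates any algorithm that writes or edits its membership queries one element at a time.

**Sparsification.** In the *local problem*, weighted elements are inserted into and deleted from an active set of size at most $2D+1$. The task is to maintain the maximum-weight base of the active set. The following reduction is the method of Eppstein et al. (1997).

**Lemma 2.1** $(*)$. *Dynamic maintenance reduces to $O(K/D)$ local problems, with $O(\log(2K/D))$ local updates per weight change. A local update can be handled deterministically with $O(D)$ membership queries, or with $O(\sqrt D)$ dynamic rank operations.*

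## 3 Related Works

**Dynamic maintenance of a base.** Polylogarithmic update time is known for graphic matroids (Holm et al., 2001) and laminar matroids (Henzinger et al., 2023). For explicitly given matrices, see van den Brand et al. (2026). These algorithms use a representation of the matroid. For general matroids, the closest result is the decremental algorithm of Blikstad et al. (2023), with $\tilde O(\sqrt D)$ dynamic rank operations per deletion. Approximation behaves differently: Banihashem et al. (2026) obtain polylogarithmic update time for a constant-factor approximation, even for submodular objectives.

**Oracle-efficient semi-bandits.** Another line of work lowers the cost of learning by optimizing less often (Kim et al., 2025). Our lower bounds concern the maintenance subroutine and do not restrict such learners.

**Techniques.** Isolating a replacement by subsampling is familiar from dynamic connectivity (Kapron et al., 2013). Khanna et al. (2025) decompose a matroid according to where the circuits of a random sample fall, in order to find a base in parallel. We also use the Margulis–Russo formula (Russo, 1981) and a union bound over flats in the style of Karger (1998). The lower bounds hide later layers of a matroid by concentration, as in Karp et al. (1988). The zero-error bound uses the indistinguishable-matroid method of Jensen and Korte (1982).

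## 4 Dynamic Maintenance with a Membership Oracle

### 4.1 Problem Setting and Technical Result

**Theorem 4.1.** *For every constant $c$, there is a randomized algorithm with the following guarantee. On any matroid and any sequence of $u\le K^c$ updates, it maintains the exact maximum-weight base throughout with probability at least $1-K^{-c}$. Its expected number of membership queries, including initialization, is*
$$\tilde O\big(KD^{1/18}+uD^{17/18}\big).$$

The theorem bounds queries; the other computation is polynomial. Since the correct output is unique, the guarantee also holds when updates depend on earlier outputs.

Set
$$h=\lceil(2D+1)^{1/18}\rceil,\qquad m=h^{18},\qquad \ell=\lceil C_0\ln K\rceil,$$
where $C_0$ is a large constant. We assume $h\ge\ell$, since otherwise Lemma 2.1 proves the theorem. "With high probability" (w.h.p.) means with failure probability $K^{-C_1}$, where $C_1$ can be made arbitrarily large by increasing $C_0$. There are polynomially many such events. We cut the algorithm off after a suitable fixed polynomial number of queries, so failures contribute negligibly to its expected cost.

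The main work is a data structure that we call a *coloop tracker*.

**Proposition 4.2.** *Let $B$ be independent, and let $F$ be disjoint from $B$ and spanned by $B$, with $|B|,|F|\le m$. Suppose that at most $h^2$ elements of $B\cup F$ are deleted, in a sequence that is fixed in advance and revealed online. Let $S_j$ consist of the first $j$ of them. There are procedures with the following expected query costs.*

- **Build** *costs $\tilde O(m)$.*
- **Delete** *costs $\tilde O(|F|/h)$, amortized.*
- **List** *costs $\tilde O(m/h)$. After $j$ deletions, it returns w.h.p. a set of $\tilde O(m/h)$ elements of $F\setminus S_j$ that includes every coloop of $(B\cup F)\setminus S_j$ lying in $F$.*

Section 4.2 collects three tools, Section 4.3 proves the proposition, and Section 4.4 deduces the theorem.

### 4.2 Nullity of Random Sets

Small nullities and small unions of circuits can be computed cheaply.

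**Lemma 4.3** $(*)$. *Let $J$ be independent and disjoint from $X$. We can compute $\nu(X\cup J)$ with $\tilde O(1+\nu(X\cup J))$ queries. We can compute $W=X\cap\mathrm{cyc}(X\cup J)$ with $\tilde O(1+|W|)$ queries.*

The next lemma shows that nullities alone determine how often each element lies in a circuit.

**Lemma 4.4** $(*)$. *Fix disjoint sets $P,J$ and a set $S$. Let $X_p$ contain each element of $P$ independently with probability $p\in(0,1)$, and put $f(X)=\nu((X\cup J)\setminus S)$. For $y\in P$, let $a(y,p)=\mathbb P[y\in\mathrm{cyc}((X_p\cup J)\setminus S)]$. Then*
$$\sum_{y\in P}a(y,p)=p\,\frac{d}{dp}\mathbb E f(X_p),\qquad
a(y,p)=\mathbb E\Big[f(X_p)\,\frac{\mathbb 1\{y\in X_p\}-p}{1-p}\Big].$$

Finally, circuits that avoid a random part of $B$ use few elements of $B$.

**Lemma 4.5** $(*)$. *Let $B,F$ be as in Proposition 4.2. Obtain $J$ from $B$ by dropping each element independently with probability $\tau$. W.h.p., every union of circuits $C\subseteq F\cup J$ satisfies $|C\cap B|\le(\ell/\tau)\,|C\cap F|$.*

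### 4.3 Tracking Coloops

**Build.** Start with the pool $P=F$, and run stages until $|P|\le m/h$. A stage that starts with $|P|=z$ uses the parameters
$$k=z/h^3,\qquad n=\ell\sqrt z,\qquad \tau=\frac{z}{32m},\qquad \Lambda=\Big\lceil\frac{512\,\ell m}{z}\Big\rceil .$$
Since $z>h^{17}$ and $h\ge \ell$, we have $k\ge\ell n$ and $z\ge24n$. The stage draws a fresh set $J$ as in Lemma 4.5. While $|P|>z/2$, it performs Step 1 and then either Step 2 or Step 3.

1. *Locate the threshold.* Let $\bar\nu(p)=\mathbb E\,\nu(X_p\cup J)$, where $X_p$ is sampled from the current pool. Find $0<p_1<p_2\le1/2$ with $|\bar\nu(p_i)-in|\le n/5$ for $i=1,2$. Put $L=\ln(p_2/p_1)$ and $A=n/L$.

   A *probe* is drawn by choosing $p\in[p_1,p_2]$ with density $1/(pL)$ and then taking $X=X_p$. Let $a_0(y)$ be the probability that $y\in\mathrm{cyc}(X\cup J)$ for a probe $X$.

2. *If $A\le k$, create a record.* Find a probe for which $W=X\cap\mathrm{cyc}(X\cup J)$ has size between $0.7n$ and $30k$. Store $C=\mathrm{cyc}(X\cup J)$ and remove $W$ from the pool. Remove from $J$ every element that now belongs to $\Lambda$ records of this stage.

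3. *If $A>k$, create a monitor.* Find $\pi\le1$ and $W\subseteq P$ such that
$$|W|\ge\frac{A}{\pi\ell},\qquad \frac\pi2\le a_0(y)\le4\pi\quad\text{for all }y\in W.\tag{1}$$
Store $W,\pi$ and the current $P,J,p_1,p_2$. Then remove $W$ from the pool.

There are $O(\log K)$ stages. Within a stage the sets $W$ are disjoint, so $\sum|W|\le z$. We now show that each step can be carried out w.h.p., and bound its cost.

*Step 1.* By Lemma 4.5, the records of a stage satisfy
$$\sum|C\cap B|\le\ell z/\tau=32\,\ell m.\tag{2}$$
Hence Step 2 removes at most $z/16$ elements from $J$. The initial sampling removes at most $z/16$ w.h.p., so $|B\setminus J|\le z/8$ throughout. Since $B$ spans the pool, $\nu(X\cup J)\ge|X|-z/8$. It follows that $\bar\nu(1/2)\ge z/8\ge3n$.

By McDiarmid's inequality, one sample of $\nu(X_p\cup J)$ is within $n/10$ of $\bar\nu(p)$ w.h.p. The function $\bar\nu$ is nondecreasing and $z$-Lipschitz, and $\bar\nu(0)=0$. Bisection over the multiples of $1/(2z)$, with one sample per comparison, therefore finds $p_1$ and $p_2$. We stop each nullity computation once its count exceeds $3n$, so the cost is $\tilde O(n)$.

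Integrating the first identity of Lemma 4.4 gives
$$\sum_{y\in P}a_0(y)=\frac{\bar\nu(p_2)-\bar\nu(p_1)}{L}\in[0.6A,\,1.4A].\tag{3}$$
Also, every probe satisfies $0.7n\le\nu(X\cup J)\le2.3n$ w.h.p.

*Step 2.* By (3) and Markov's inequality, a probe has $|W|\le3k$ with probability at least $1/2$. We test its size without computing $W$. Delete each element of $X$ independently with probability $1/(30k)$. The nullity is unchanged exactly when no element of $W$ is deleted. This has probability at least $0.9$ if $|W|\le3k$, and at most $1/e$ if $|W|>30k$.

Thus $O(\ell)$ probes, each tested $O(\ell)$ times, yield one with $|W|\le30k$. Moreover $|W|\ge\nu(X\cup J)\ge0.7n$. The search and the preceding Step 1 cost $\tilde O(n)=\tilde O(|W|)$. Computing $C$ costs $\tilde O(|C|)$, by Lemma 4.3 applied to $X\cup J$ and the empty independent set.

*Step 3.* Elements with $a_0(y)<A/(10z)$ contribute at most $0.1A$ to (3). The others fall into $O(\log z)$ dyadic classes $[\pi,2\pi)$. Some class therefore has at least $A/(\pi\ell)$ elements.

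Try $\pi=1,\frac12,\frac14,\dots$ in turn. For each value, compute $X\cap\mathrm{cyc}(X\cup J)$ for $O(\ell/\pi)$ probes. Let $W$ consist of the elements whose empirical frequency lies in $[3\pi/4,3\pi]$. By Chernoff bounds, w.h.p. $W$ contains the whole class and satisfies the second condition of (1). Stop when it also satisfies the first.

By (3), a trial has expected cost $\tilde O(A/\pi)$. The sum of $A/\pi$ over the values tried is at most $2\ell|W|$. Since $|W|\ge k/\ell\ge n$, Steps 1 and 3 can be charged $\tilde O(|W|)$ in expectation.

Summing these costs and using (2), **Build** costs $\tilde O(m)$.

**Delete.** For each monitor, with its stored $P,J,p_1,p_2$, define
$$f_j(X)=\nu((X\cup J)\setminus S_j),\qquad a_j(y)=\mathbb P\big[y\in\mathrm{cyc}((X\cup J)\setminus S_j)\big],$$
where $X$ is a probe. The numbers $a_j(y)$ are nonincreasing in $j$.

Whenever $j$ is a multiple of $h$, including $j=0$, we take a *checkpoint*. Each monitor estimates $a_j(y)$ for all $y\in W$ by its empirical frequency in $O(\ell/\pi)$ probes. Since $a_j(y)\le4\pi$, the error is at most $\pi/20$ w.h.p. The expected cost is $\tilde O(A/\pi)=\tilde O(|W|)$. Over all monitors, this is $\tilde O(|F|)$ per $h$ deletions. The first checkpoint is charged to **Build**.

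**List.** Let $i\le j$ be the latest checkpoint. By Lemma 4.4,
$$a_i(y)-a_j(y)=\mathbb E\Big[\big(f_i(X)-f_j(X)\big)\frac{\mathbb 1\{y\in X\}-p}{1-p}\Big].\tag{4}$$
Fewer than $h$ elements have been deleted since the checkpoint, and $p\le1/2$. The variable in brackets therefore lies in $[-h,h]$. By Hoeffding's inequality, $O(\ell h^2/\pi^2)$ probes estimate (4) within $\pi/20$ w.h.p. **The same probes serve every $y\in W$**, and each needs only two nullity computations. Combining the result with the checkpoint gives an estimate $\hat a_j(y)$ with error at most $\pi/10$.

The list consists of the undeleted elements in:

- the final pool;
- the set $W$ of each record with $C\cap S_j\ne\emptyset$;
- the set $\{y\in W:\hat a_j(y)\le\pi/10\}$ of each monitor.

*Correctness.* Let $y\in F$ be a coloop of $(B\cup F)\setminus S_j$. If $y$ was assigned to a record, its circuit in $C$ must meet $S_j$. If it was assigned to a monitor, then $a_j(y)=0$. Otherwise it is in the final pool. In every case it is listed.

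*Cost.* By (1), $1/\pi\le\ell|W|/k$. Each probe costs $\tilde O(n)$, and $n\le\ell h^9$. The monitors of one stage thus cost
$$\tilde O\Big(h^2n\sum\frac{|W|^2}{k^2}\Big)\le\tilde O\Big(h^2n\,\frac{z^2}{k^2}\Big)=\tilde O(h^8n)\le\tilde O(h^{17})=\tilde O(m/h).$$

*Size.* An element belongs to at most $\Lambda$ records of a stage. These records contribute at most $h^2\cdot\Lambda\cdot30k=\tilde O(m/h)$ elements.

For a monitor, we have $0\le f_0-f_j\le h^2$. Integrating as in (3) gives
$$\sum_{y\in P}\big(a_0(y)-a_j(y)\big)\le\frac{h^2}{L}=\frac{h^2A}{n}.$$
All terms are nonnegative. A listed element has $a_j(y)\le\pi/5$, so its term is at least $\pi/4$. The monitor therefore lists at most $4h^2A/(n\pi)\le4h^2\ell|W|/n$ elements. Over a stage this is at most $4h^2\sqrt z\le4h^{11}$. This proves Proposition 4.2. ∎

### 4.4 The Full Algorithm and Its Complexity

**Proof of Theorem 4.1.** We solve each local problem of Lemma 2.1 in periods of $\lfloor h^2/2\rfloor$ updates.

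At the start of a period, let $B_0$ be the current base. Sort the other active elements by weight and divide them into at most $h$ consecutive blocks of size at most $m/h$. Build a balanced binary tree on the blocks, and identify each node with the union $G$ of its blocks. For every node and every rate $2^{-i}$, $0\le i\le\lceil\log_2m\rceil$, draw $\ell$ independent random subsets $F\subseteq G$. Build a tracker for each pair $(B_0,F)$.

Call an element *touched* once it is inserted, is deleted, enters the base or leaves the base during the period. At most $h^2$ elements are touched. Each is deleted from every tracker containing it. Until the first error, this sequence is determined by the input, so Proposition 4.2 applies.

Let $B$ be the current base. When $x$ is inserted, we add it to $B$. If this creates a circuit, we remove its lightest element, which is the last element of the shortest dependent prefix of $B+x$ in decreasing order of weight. This takes $O(\log K)$ queries. Deleting an element outside $B$ does not change the base.

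Now suppose $a\in B$ is deleted, and put $I=B-a$. A *replacement* is an active element not spanned by $I$. To decide whether a node $G$ contains an untouched replacement, we call **List** on all its trackers and test $I+y$ for every listed $y$.

This test succeeds w.h.p. Suppose $G$ has $q\ge1$ untouched replacements, and consider the rate with $q\le2^i<2q$. Each sample $F$ at this rate contains exactly one of them with probability at least $1/(2e)$. Call that replacement $y$. Every other untouched element of $F$ is spanned by $I$, and every untouched element of $B_0$ belongs to $I$. Hence $y$ is a coloop of the untouched part of $B_0\cup F$, and it is listed.

Descending the tree with $O(\log h)$ such tests finds the heaviest block containing an untouched replacement, if there is one. We scan that block and all touched active elements. We then add the heaviest replacement found, if any.

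Building the $\tilde O(h)$ trackers costs $\tilde O(hm)$ per period, or $\tilde O(m/h)$ per update. Their sets $F$ have total size $\tilde O(m)$, so **Delete** costs $\tilde O(m/h)$ per update. The descent and the scan also cost $\tilde O(m/h)=\tilde O(D^{17/18})$. The first periods of all local problems together cost $\tilde O(Kh)$ to set up. A union bound over the failure events completes the proof. ∎

## 5 Lower Bounds

Fix an integer $c\ge1$, let $D$ be large, and set $K=16D$ and $u=4D^{c+1}$. Both theorems count preprocessing as part of the total cost. Since $c$ is arbitrary, no polynomial preprocessing can lower the amortized cost.

**Theorem 5.1.** *For every zero-error algorithm, there are a matroid of rank $D$ on $[K]$ and a sequence of $u$ updates on which it makes $\Omega(uD/\log D)$ membership queries in expectation.*

**Theorem 5.2.** *Suppose an algorithm in the dynamic rank model is correct after each given update with probability at least $2/3$. Then there are a matroid of rank $D$ on $[K]$ and a sequence of $u$ updates on which it performs $\Omega(u\sqrt{D/\log D})$ operations in expectation.*

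The instances use only the weights $1$ and $2$. The theorems therefore also apply if the output need only be matched with an optimal base so that each weight is preserved within a factor $1+\eta<2$. This is the form of approximation used in the regret analysis of FasterCUCB (Tzeng et al., 2024, Lemma 5.2).

### 5.1 Hard Instances

We define matroids by capacity constraints. The next lemma is a special case of the cyclic-flat construction of Bonin and de Mier (2008).

**Lemma 5.3** $(*)$. *Let $\mathcal F$ be a family of subsets of $[K]$ with nonnegative integer capacities $b(\cdot)$, containing $\emptyset$ with capacity $0$. Suppose that any two members $V,V'$ are nested, or lie in a common member $Q$ with*
$$b(Q)+|V\cap V'|\le b(V)+b(V').$$
*Then $r(X)=\min_{V\in\mathcal F}\big(b(V)+|X\setminus V|\big)$ is a matroid rank function. Its independent sets are those with $|X\cap V|\le b(V)$ for all $V\in\mathcal F$.*

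**Epochs and phases.** Fix $D^c$ subsets of $[K]$, each of size $2D$, with pairwise intersections of size at most $D/2$. Random sets have this property, since a given pair fails with probability at most $e^{-D/16}$. Call an element *active* if its weight is $2$. Initially all weights are $1$.

Each fixed set $Z_0$ defines an *epoch*, which begins by activating $Z_0$. Given parameters $(\sigma,s,d)$ with $\sigma\ge16d$, the epoch has $\lfloor D/(4(\sigma+s))\rfloor$ *phases*. Phase $j$ chooses uniformly random disjoint sets $S,Y\subseteq Z_{j-1}$ of sizes $\sigma$ and $s$. It deactivates $S$ and then $Y$, each in index order. Put
$$Z_j=Z_{j-1}\setminus(S\cup Y),\qquad b(Z_j)=r_j=D-jd.$$
The epoch ends by deactivating the remaining elements, so it has $4D$ updates. Throughout, $|Z_j|\ge7D/4$ and $r_j\ge3D/4$.

Number the phases of all epochs $1,\dots,\Phi$. Then
$$\Phi D=\Omega\big(uD/(\sigma+s)\big).\tag{5}$$
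Let $\mathcal M_0$ be defined by $\emptyset$, together with $[K]$ and all the sets $Z_0$ at capacity $D$. Obtain $\mathcal M_\phi$ by adding the constraints of the first $\phi$ phases. Lemma 5.3 applies: sets in one epoch are nested, and for different epochs we take $Q=[K]$. The input matroid is $\mathcal M_\Phi$, chosen before the algorithm starts.

**Future phases are hidden.** The constraint $Z_j$ changes the rank of $X$ only if its term is smaller than those of $\emptyset$ and $Z_{j-1}$. This requires
$$|X\cap Z_j|>r_j\quad\text{and}\quad|X\cap(S\cup Y)|<d.\tag{6}$$
Call $X$ *close* to the phase if $|X\cap Z_{j-1}|\ge D/2$ and $|X\cap S|<\sigma/8$. Every set that differs in at most $d$ elements from a set satisfying (6) is close.

In the *ideal execution*, the oracle answers according to $\mathcal M_\phi$, where $\phi$ is the latest phase to have begun.

**Lemma 5.4** $(*)$. *With probability at least $1-\Phi^2De^{-\sigma/32}$, none of the first $\Phi D$ sets presented to the oracle is close to a phase that begins after the set is presented. On this event, the real and ideal executions agree through those queries.*

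### 5.2 Proof of Theorem 5.1

Take $d=1$, $s=0$ and $\sigma=\lceil C\ln D\rceil$, with $C$ large enough that Lemma 5.4 fails with probability $o(1)$. Suppose the expected number of queries is at most $\Phi D/8$.

There are only finitely many matroids on $[K]$ and update sequences of this form. So, with probability one, the coins make the algorithm correct on all of them. Fix such coins and an instance for which the event of Lemma 5.4 holds and at most $\Phi D/4$ queries are made.

Call a query a *witness* for phase $\phi$ if it is independent in $\mathcal M_{\phi-1}$ and dependent in $\mathcal M_\phi$. A query is a witness for at most one phase. We show that every phase has at least $3D/4$ witnesses, which is a contradiction.

Suppose that phase $\phi$, with constraint $Z_j$, has fewer. Each witness contains an $(r_j+1)$-element subset of $Z_j$; choose one such subset per witness. While two sets in this collection share at least $r_j$ elements, replace them by their union. The sum of $|V|-r_j$ over the collection never increases. It starts below $3D/4\le|Z_j|-r_j$. Hence the final sets are proper subsets of $Z_j$, and any two share at most $r_j-1$ elements.

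Form $\mathcal M'$ by adding these sets to the constraints of $\mathcal M_{\phi-1}$, each with capacity $r_j$. For two new sets, the condition of Lemma 5.3 holds with $Q=Z_{j-1}$, because $(r_j+1)+(r_j-1)=2r_j$. All other pairs are handled as before. So $\mathcal M'$ is a matroid, and its rank is $D$.

Sets independent in $\mathcal M_\phi$ are independent in $\mathcal M'$. Sets dependent in $\mathcal M_{\phi-1}$, and all witnesses for $\phi$, are dependent in $\mathcal M'$. The execution through phase $\phi$ is therefore the same for $\mathcal M_\phi$ and $\mathcal M'$.

However, the active set $Z_j$ has rank $r_j$ in $\mathcal M_\phi$ and rank $r_j+1$ in $\mathcal M'$. The number of active elements in a maximum-weight base equals this rank. So the algorithm errs on one of the two matroids, which is impossible. The expected cost thus exceeds $\Phi D/8$, and (5) proves the theorem. ∎

### 5.3 Proof of Theorem 5.2

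Take $s=d=\lceil\sqrt{10D\ln D}\rceil$ and $\sigma=16s$. In a phase, consider the moment when $S$ has been deactivated and $Y$ is still active. By the rank formula, the active set $Z_j\cup Y$ has rank $r_j+s$. An independent set has at most $r_j$ elements in $Z_j$. Therefore every maximum-weight base contains all of $Y$.

Suppose the expected number of operations is at most $\Phi D/100$. Some phase then has expected cost at most $D/100$. By Markov's inequality and Lemma 5.4, the following hold together in the ideal execution with probability at least $\frac23-\frac1{100}-\frac1{50}-o(1)>\frac12$:

- no set created before this phase is close to it;
- the phase uses at most $D/2$ operations;
- the base held after deactivating $S$ contains $Y$.

Fix the coins, the earlier phases and $S$ so that the first condition holds. The set $Y$ is still uniform among the $s$-subsets of $Z_{j-1}\setminus S$, which has at least $7D/4$ elements.

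Each set created in the phase descends from a set created before it, its *root*. We simulate the oracle with two kinds of information. First, for each operation, we test whether the added or removed element belongs to $Y$. Second, when a root $X$ acquires its $s$-th descendant in this phase, we receive $|X\cap Y|$ as advice.

This determines every answer. Until a root has $s$ descendants, they all differ from it in fewer than $s$ elements. They then fail (6), so their ranks do not depend on $Y$. Afterwards, the advice and the tests give $|X'\cap Y|$ for each descendant $X'$, and hence its rank.

At most $D/(2s)$ roots receive advice, so there are at most $(s+1)^{D/(2s)}\le e^{s/20}$ advice strings. Fix one string, run the simulation for at most $D/2$ operations, and then test the $D$ elements of the output. This adaptive strategy tests at most $3D/2$ elements. By symmetry, it finds all of $Y$ with probability at most
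$$\Big(\frac{3D/2}{7D/4}\Big)^s=(6/7)^s.$$
A union bound over advice strings bounds the probability of the last two conditions by $e^{s/20}(6/7)^s=o(1)$. This is a contradiction, and (5) proves the theorem. ∎

## 6 Conclusion

Exact maintenance of a maximum-weight base takes $\tilde\Theta(D)$ membership queries per update without error, polynomially fewer with error, and $\tilde\Theta(\sqrt D)$ operations in the dynamic rank model. We have not determined the optimal exponent for Monte Carlo membership queries, and we have no polynomial lower bound for them. It also remains open whether a membership oracle permits update time $o(D)$ when query editing and internal computation are both charged.

## A Omitted Proofs

**Proof of Lemma 2.1.** Divide $[K]$ into groups of at most $D$ elements, and place them at the leaves of a balanced binary tree. The active set of an internal node is the union of its children's bases. An element discarded by a child is spanned by heavier elements of that child's base. So each node's base is the maximum-weight base of all the elements below it.

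Treat a weight change as a deletion followed by an insertion. Each of these adds at most one element to, and removes at most one element from, each base on a leaf-to-root path. This gives $O(1)$ local updates per level. The greedy algorithm handles a local update with $O(D)$ membership queries.

For dynamic rank operations, we use a square-root decomposition, as in Blikstad et al. (2023). Sort the active elements by decreasing weight and divide them into $O(\sqrt D)$ intervals of length $O(\sqrt D)$. Store the prefix ending at each interval. An element is in the base exactly when it raises the rank of the preceding prefix.

Inserting or deleting $x$ changes $O(\sqrt D)$ stored sets. The prefix ranks change from the position of $x$ until the first position at which the other elements span $x$. Only the elements at these two positions can enter or leave the base. The stored ranks identify their intervals, which we recompute with $O(\sqrt D)$ operations. Splitting a long interval has the same cost, and merging short adjacent intervals needs no operations. ∎

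**Proof of Lemma 4.3.** While $X\cup J$ is dependent, use binary search to find the shortest prefix of $X$ that is dependent together with $J$. Remove its last element. That element lies in a circuit, so the nullity drops by one. After $\nu(X\cup J)$ removals, the remaining set $X_0\cup J$ is a base of the original $X\cup J$.

The set $\mathrm{cyc}(X\cup J)$ is the union of the fundamental circuits of the removed elements. Start with $W_0=\emptyset$ and process each removed element $x$. While $J\cup W_0\cup\{x\}$ is independent, find the shortest prefix of $X_0\setminus W_0$ that makes it dependent, and add the last element of that prefix to $W_0$. This element belongs to the fundamental circuit of $x$. The loop ends when that circuit is contained in $J\cup W_0\cup\{x\}$. Finally, $W$ consists of $W_0$ and the removed elements, and every binary search has found a new element of $W$. ∎

**Proof of Lemma 4.4.** Put $\delta_y=f(X_p\cup\{y\})-f(X_p\setminus\{y\})\in\{0,1\}$. It is independent of the event $y\in X_p$. We have $y\in\mathrm{cyc}((X_p\cup J)\setminus S)$ exactly when $y\in X_p$ and $\delta_y=1$. Hence $a(y,p)=p\,\mathbb E\delta_y$.

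Differentiating in each coordinate probability gives $\frac d{dp}\mathbb Ef(X_p)=\sum_y\mathbb E\delta_y$. Conditioning on the coordinates other than $y$ gives $\mathbb E[f(X_p)(\mathbb 1\{y\in X_p\}-p)]=p(1-p)\,\mathbb E\delta_y$. Both identities follow. ∎

**Proof of Lemma 4.5.** Consider a nonempty union of circuits $C\subseteq B\cup F$, and put $W=C\cap F$ and $w=|W|\ge1$. The dual of the restriction of $\mathcal M$ to $B\cup W$ has rank $w$. The complement of $C$ is a flat of this dual, so it is the closure of at most $w$ elements. There are thus at most $(K+1)^{2w}$ such sets $C$ for each $w$.

If $|C\cap B|>\ell w/\tau$, then $C\cap B\subseteq J$ with probability at most $e^{-\ell w}$. Summing $(K+1)^{2w}e^{-\ell w}$ over $w\ge1$ proves the lemma. ∎

**Proof of Lemma 5.3.** The function $r$ is integer-valued, vanishes on $\emptyset$, and grows by $0$ or $1$ when an element is added. For submodularity, let $V,V'$ attain the minima for $X,X'$. Checking each element gives
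$$|X\setminus V|+|X'\setminus V'|\ge|(X\cap X')\setminus(V\cap V')|+|(X\cup X')\setminus(V\cup V')|.$$
If $V,V'$ are nested, adding their capacities gives $r(X)+r(X')\ge r(X\cap X')+r(X\cup X')$. Otherwise, the hypothesis gives
$$r(X)+r(X')\ge|X\cap X'|+b(Q)+|(X\cup X')\setminus Q|,$$
which implies the same inequality. Finally, $r(X)=|X|$ exactly when $X$ satisfies every capacity constraint. ∎

**Proof of Lemma 5.4.** Consider the ideal execution and condition on everything before a given phase. Its set $S$ is uniform among the $\sigma$-subsets of $Z_{j-1}$. If an earlier set $X$ has $|X\cap Z_{j-1}|\ge D/2$, then $\mathbb E|X\cap S|\ge\sigma/4$. By Hoeffding's inequality for sampling without replacement, $X$ is close with probability at most $e^{-\sigma/32}$. A union bound over $\Phi D$ sets and $\Phi$ phases gives the stated probability.

On this event, each of these sets fails (6) for every later phase. Adding the later constraints one at a time therefore leaves its rank unchanged. By induction over the queries, the two executions agree. ∎
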